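# A SHORT CONVERGENCE PROOF FOR A PROJECTION SCHEME FOR GENERAL VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Noor, Wang and Xiu showed that every infinite sequence generated by their projection method converges to a solution of a solvable general variational inequality in $\mathbb{R}^n$, provided that $T$ and $g$ are continuous, $T$ is $g$-monotone and $g$ is nonsingular. We give a shorter, self-contained proof. One weighted sum yields the descent estimate, and one fixed trial step replaces the usual case analysis of the line search. Under the same assumptions, the argument also covers their variable-parameter method. Two examples show that neither continuity assumption can be dropped.

*Key words and phrases:* General variational inequalities, Projection method, Line search, Fejér monotonicity.

*2020 Mathematics Subject Classification.* 65K15, 90C33.

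## 1. INTRODUCTION

Fix a nonempty closed convex set $K\subset\mathbb{R}^n$ and two mappings $T,g:\mathbb{R}^n\to\mathbb{R}^n$. The general variational inequality (GVI) of Noor [6] asks for a point $u^*$ with $g(u^*)\in K$ and

$$\langle T(u^*),\,g(u)-g(u^*)\rangle\ge 0\quad\text{whenever } g(u)\in K. \tag{1.1}$$

The choice $g=I$ gives the classical variational inequality. Applications and numerical methods are surveyed in [7].

For the classical problem, Iusem and Svaiter [5] and Solodov and Svaiter [10] used a line search to find a hyperplane separating the current iterate from the solutions. Other hyperplanes were later studied by He [4] and Zheng [12]. Noor, Wang and Xiu [8] gave a method of this kind for (1.1), and its convergence is their main result [8, Theorem 3.4].

Their proof, the only one we know for this algorithm, first shows that the images under $g$ of the iterates move closer to the image of every solution (Fejér monotonicity). It then distinguishes two cases, according as the residues or the step sizes vanish along a subsequence. The second case requires an auxiliary sequence of rejected trial points and a passage to the limit in the failed tests. A similar division appears for related methods in [4], [10] and [1, Theorem 3.6].

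In this note we keep Fejér monotonicity and remove the case analysis. The line search test is an inequality in a pair of points $(u,v)$, and it holds strictly at $(\bar u,\bar u)$ if $\bar u$ is not a solution. A single step size therefore works for all iterates near such a point, so the iterates cannot accumulate there. We also obtain the descent estimate in one step, by adding three inequalities.

Both devices have precedents. Excluding a cluster point through locally uniform progress is a classical principle in optimization; see Polak [9]. Separating half-spaces are obtained by adding a normal-vector inequality to a monotonicity inequality in, for example, [1, Lemma 2.13]. Our contribution is the resulting short proof. The algorithms, the convergence theorem and the estimates (3.2) and (3.3) below belong to [8], although no result of that paper is assumed.

## 2. PRELIMINARIES

Write $P_K$ for the nearest-point projection onto $K$. We need only its two textbook properties.

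**Lemma 2.1** (see [11]). *The mapping $P_K$ is nonexpansive, and $\langle z-P_K(z),\,P_K(z)-y\rangle\ge0$ for all $z\in\mathbb{R}^n$ and $y\in K$.*

**Assumptions.**

(i) Problem (1.1) has a solution.

(ii) $T$ is $g$-monotone: $\langle T(u)-T(v),\,g(u)-g(v)\rangle\ge0$ for all $u,v$.

(iii) $g$ is nonsingular: for some $\mu>0$, $\|g(u)-g(v)\|\ge\mu\|u-v\|$ for all $u,v$.

(iv) $T$ and $g$ are continuous.

Only (i)–(iii) are listed in [8], but (iv) is invoked in [8, Remark 3.1] and is used in the convergence proof there. Section 4 shows that the theorem is false without it.

For $\rho>0$, the residue is $R_\rho(u):=g(u)-P_K(g(u)-\rho T(u))$. It is continuous in $u$. With $z=g(u)-\rho T(u)$, Lemma 2.1 reads

$$\langle R_\rho(u)-\rho T(u),\ g(u)-y-R_\rho(u)\rangle\ge0\quad\text{for all } y\in K. \tag{2.1}$$

In particular, if $R_\rho(u)=0$, then $g(u)\in K$ and $u$ solves (1.1). Finally, (ii) and (1.1) show that every solution $u^*$ satisfies

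$$\langle T(u),\,g(u)-g(u^*)\rangle\ge0\quad\text{whenever } g(u)\in K. \tag{2.2}$$

## 3. ALGORITHMS AND CONVERGENCE

We begin with the fixed-parameter method of [8].

**Algorithm 3.1.**

*Initial step:* Fix $\sigma,\gamma\in(0,1)$, $\rho>0$ and a point $u^0$ with $g(u^0)\in K$.

*Iterative step:* Put $r_k=R_\rho(u^k)$, and stop if $r_k=0$. Otherwise set $u=u^k$ and, for $t=1,\gamma,\gamma^2,\dots$ in turn, find the trial point $v$ with $g(v)=g(u)-tr_k$, until

$$\rho\,\langle T(u)-T(v),\,R_\rho(u)\rangle\le\sigma\|R_\rho(u)\|^2. \tag{3.1}$$

Call the accepted step $\eta_k$ and the accepted point $v^k$. Put

$$d_k=-\big(\eta_kr_k+\eta_kT(u^k)+\rho T(v^k)\big),\qquad \alpha_k=\frac{(1-\sigma)\eta_k\|r_k\|^2}{\|d_k\|^2},$$

and determine $u^{k+1}$ from $g(u^{k+1})=P_K(g(u^k)+\alpha_kd_k)$.

**Remark 3.1.** As in [8], to say that the algorithm generates a sequence presupposes that the equations in $g$ met along the way are solvable. The point called $w^k$ in [8] is the trial point for $t=1$.

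**Theorem 3.2** ([8, Theorem 3.4]). *Let (i)–(iv) hold. Then every infinite sequence $\{u^k\}$ generated by Algorithm 3.1 converges to a solution of (1.1).*

*Proof.* Let $u^*$ be any solution and put $e_k=g(u^k)-g(u^*)$. The points $g(u^k)$ and $g(u^k)-r_k$ lie in $K$, and by convexity so does $g(v^k)$. Hence (2.2) and (2.1) give

$$\langle T(u^k),e_k\rangle\ge0,\qquad \langle T(v^k),e_k-\eta_kr_k\rangle\ge0,\qquad \langle r_k-\rho T(u^k),e_k-r_k\rangle\ge0 .$$

Add these with weights $(1+\rho)\eta_k$, $\rho$ and $\eta_k$, and then use (3.1):

$$\langle -d_k,e_k\rangle\ \ge\ \eta_k\big(\|r_k\|^2-\rho\langle T(u^k)-T(v^k),r_k\rangle\big)\ \ge\ (1-\sigma)\eta_k\|r_k\|^2. \tag{3.2}$$

Thus $d_k\ne0$, and the right side equals $\alpha_k\|d_k\|^2$. Since $P_K$ is nonexpansive,

$$\|e_{k+1}\|^2\le\|e_k+\alpha_kd_k\|^2\le\|e_k\|^2-\alpha_k^2\|d_k\|^2. \tag{3.3}$$

So $\|e_k\|$ decreases and $\alpha_k\|d_k\|\to0$. By (iii) and (iv), the sequences $u^k$, $r_k$, $v^k$, $d_k$ are bounded, in that order. Therefore

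$$(1-\sigma)\eta_k\|r_k\|^2=\alpha_k\|d_k\|^2\to0. \tag{3.4}$$

Let $\bar u$ be a cluster point of $\{u^k\}$, and suppose that $R_\rho(\bar u)\neq0$. Then (3.1) holds strictly at $u=v=\bar u$, so it holds for all $u,v$ within some distance $\varepsilon>0$ of $\bar u$. By (iii), a trial point with step $t$ is within $Mt$ of $u^k$, where $M=\sup_k\|r_k\|/\mu$. Fix a power $\tau=\gamma^m$, $m\ge0$, with $(1+M)\tau\le\varepsilon$. Whenever $\|u^k-\bar u\|\le\tau$, the search stops at $t=\tau$ or earlier, that is, $\eta_k\ge\tau$. This contradicts (3.4) along a subsequence tending to $\bar u$, since there $r_k\to R_\rho(\bar u)\ne0$.

Hence $\bar u$ is a solution, and we may take $u^*=\bar u$. The decreasing sequence $\|e_k\|$ then has a subsequence tending to $0$, so $\mu\|u^k-\bar u\|\le\|e_k\|\to0$. $\square$

**Remark 3.3.** Assumption (ii) entered only through (2.2). The proof therefore applies unchanged whenever every solution satisfies (2.2), for instance when $g=I$ and $T$ is pseudomonotone.

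This completes the proof of the main theorem. The second method of [8] lets $\rho$ vary, and its convergence is asserted there without a written proof.

**Algorithm 3.2.**

*Initial step:* Fix $\sigma,\gamma\in(0,1)$, $\theta>0$ and a point $u^0$ with $g(u^0)\in K$. Put $\eta_{-1}=1$.

*Iterative step:* Perform the step of Algorithm 3.1 with $\rho_k=\min\{\theta\eta_{k-1},1\}$ in place of $\rho$.

No positive lower bound for $\rho_k$ is given in advance, so we need to compare residues with different parameters. The comparison is known [2, 3], and we include a proof.

**Lemma 3.4.** *If $0<\rho\le1$, then $\rho\|R_1(u)\|\le\|R_\rho(u)\|\le\|R_1(u)\|$.*

*Proof.* Put $a=R_\rho(u)$ and $b=R_1(u)$. Since $g(u)-b$ and $g(u)-a$ lie in $K$, (2.1) gives

$$\langle a-\rho T(u),b-a\rangle\ge0,\qquad\langle b-T(u),a-b\rangle\ge0.$$

Adding $\rho$ times the second inequality to the first, we get $\langle a-\rho b,a-b\rangle\le0$. By the Cauchy–Schwarz inequality, $(\|a\|-\rho\|b\|)(\|a\|-\|b\|)\le0$, which is the claim. $\square$

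**Theorem 3.5.** *Let (i)–(iv) hold. Then every infinite sequence $\{u^k\}$ generated by Algorithm 3.2 converges to a solution of (1.1).*

*Proof.* Now $r_k=R_{\rho_k}(u^k)$ and $\|r_k\|\le\|R_1(u^k)\|$. The proofs of boundedness and of (3.2)–(3.4) apply with $\rho_k$ in place of $\rho$.

Let $\bar u$ be a cluster point, and suppose that $R_1(\bar u)\ne0$. By Lemma 3.4, the condition

$$\|T(u)-T(v)\|\le\sigma\|R_1(u)\|$$

implies (3.1) for every $\rho\in(0,1]$. It holds strictly at $u=v=\bar u$. As before, there is $\tau>0$ such that $\eta_k\ge\tau$ whenever $\|u^k-\bar u\|\le\tau$.

By (iii) and nonexpansiveness, $\mu\|u^k-u^{k-1}\|\le\alpha_{k-1}\|d_{k-1}\|\to0$. Along a subsequence with $u^k\to\bar u$, both $\eta_k$ and $\eta_{k-1}$ are thus eventually at least $\tau$. For these $k$, Lemma 3.4 gives

$$\eta_k\|r_k\|^2\ge\tau\,\min\{\theta\tau,1\}^2\,\|R_1(u^k)\|^2,$$

which contradicts (3.4). So $\bar u$ is a solution, and the last paragraph of the proof of Theorem 3.2 gives $u^k\to\bar u$. $\square$

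## 4. EXAMPLES

The following examples show that (iv) is a necessary part of the statement of Theorem 3.2. Both have $n=1$, $\sigma=\tfrac12$, $u^0=1$ and arbitrary $\gamma\in(0,1)$, and both satisfy (i)–(iii).

**Example 4.1** ($T$ discontinuous). Let $K=\mathbb{R}$, $g=I$, $\rho=1$ and

$$T(u)=\begin{cases}(u+1)/4,& u<0,\\ 1,& u\ge0.\end{cases}$$

Then $T$ is monotone, and the only solution is $-1$. If $u^k>0$, then $r_k=1$, and (3.1) holds exactly when $t\le u^k$. The search therefore stops with $\eta_k\le u^k$, and

$$u^{k+1}=u^k-\frac{\eta_k}{2+4\eta_k}>0.$$

Algorithm 3.1 generates an infinite positive sequence, which cannot converge to $-1$.

**Example 4.2** ($g$ discontinuous). Let $K=[-1,\infty)$, $T(u)=\max\{u,0\}$, $\rho=\tfrac12$ and

$$g(u)=\begin{cases}u,& u>0\ \text{ or }\ u=-1,\\ u-2,&\text{otherwise.}\end{cases}$$

The point $-1$ is a solution. Assumption (ii) holds because $T=\max\{g,0\}$, and (iii) holds with $\mu=1$ because $|s+2|\ge|s|$ for $s\ge-1$. If $u^k>0$, then

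$$r_k=v^k=\tfrac12u^k,\qquad\eta_k=1,\qquad d_k=-\tfrac74u^k,\qquad u^{k+1}=\tfrac{13}{14}u^k.$$

Thus $u^k\to0$. This limit is not a solution, since $g(0)=-2\notin K$.
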